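# On Universal Topologies for Degree-Constrained Network Design with Linear and Nonlinear Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider placing $n$ items on the leaves of a tree with internal degree $k$ so as to minimize a nonnegatively weighted sum of their pairwise path-lengths. We show that the shape of the tree can be chosen before the weights are known: one explicit topology, suitably labeled, is within a constant factor of the optimum for all weights. The perfect tree, in contrast, loses a factor $\Theta(\log\log n)$ for fixed $k$. The constant can be lowered to $1+\varepsilon$ at an additive cost whose order we determine. If path-lengths are charged through a positive, nondecreasing, superlinear function $f$, a constant factor is achievable if and only if $f(2x)=O(f(x))$.

**KEYWORDS**

network design, cubic trees, universal trees, tree embeddings, fixed-tree problems.

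## 1 | INTRODUCTION

Network design asks for a network that serves given pairwise demands at low cost [1]. Motivated by phylogenetics, Catanzaro, Joret, Pierre, and Pisanu [2] studied the following version. Let $\Theta_n^k$ be the set of trees with $n$ leaves and all internal vertices of degree $k\ge3$. Let $\Gamma$ be a set of $n$ items, and let $\mathbf D=\{d_{ij}\}$ be a nonzero, nonnegative, symmetric matrix on $\Gamma$ with zero diagonal. Let $f:\{2,3,\dots\}\to(0,\infty)$ be nondecreasing. For a *topology* $U\in\Theta_n^k$, set

$$\mathrm{OPT}_f(U,\mathbf D)=\min_\pi\sum_{i\ne j}d_{ij}\,f\big(\tau^U_{\pi(i)\pi(j)}\big),\qquad \mathrm{OPT}_f(\mathbf D)=\min_{U\in\Theta_n^k}\mathrm{OPT}_f(U,\mathbf D).$$

Here $\pi$ ranges over the bijections from $\Gamma$ to the leaves of $U$, and $\tau^U$ counts the edges on a path. We omit the subscript when $f(x)=x$. Computing $\mathrm{OPT}(\mathbf D)$ is the *Min-$(k,\tau)$-NDP*, and computing $\mathrm{OPT}(U,\mathbf D)$ is its *fixed-tree* version. Both are shown to be $\mathcal{NP}$-hard in [2], along with nonlinear variants.

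Hardness for $k=3$ also appears in [3]. The fixed-tree version on a perfect tree is known as the data arrangement problem [4,5]. Related questions arise in demand-aware networking [6,7,8], where the network is built from the demands.

In this article, we ask how much is lost if the topology is fixed in advance and only its labeling may depend on $\mathbf D$. We are not aware of earlier work on this question. Table 1 lists the closest results. Universal codes handle a single star of demands. The known embeddings of arbitrary binary trees into one host tree keep edges short by enlarging or overloading the host, and for complete binary hosts some such concession is necessary.

**TABLE 1** Earlier results on a single tree serving many inputs. Dilation is the maximum distance between the images of adjacent vertices.

| Inputs | Host | Guarantee | Reference |
|---|---|---|---|
| One star, centered at the root | Universal code tree | Constant factor | [9,10] |
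| $n$-vertex binary trees | Complete binary tree, $n^{O(1)}$ vertices | Dilation $O(1)$ | [11] |
| $n$-vertex binary trees | Complete binary tree, fewer than $2n$ vertices | Dilation $\Omega(\log\log\log n)$ is necessary | [11] |
| $n$-vertex binary trees | Complete binary tree, $O(\log n)$ vertices placed per node | Dilation $O(1)$ | [12] |

**Contributions.**
Define the *price* of a topology, and the best price, by

$$\rho_f(U)=\sup_{\mathbf D}\frac{\mathrm{OPT}_f(U,\mathbf D)}{\mathrm{OPT}_f(\mathbf D)},\qquad \rho_f(n,k)=\min_{U\in\Theta_n^k}\rho_f(U).$$

A family of topologies, one for each $n$, is *universal for $f$* if its price is bounded. Write $\|\mathbf D\|=\sum_{i,j}d_{ij}$.

**Problem 1** (Universality)**.** For which $f$ does a universal family exist?

**Problem 2** (Additive cost)**.** For $\varepsilon\in[0,1]$, find the least $A=A(n,k,\varepsilon)\ge0$ such that some $U\in\Theta_n^k$ satisfies $\mathrm{OPT}(U,\mathbf D)\le(1+\varepsilon)\mathrm{OPT}(\mathbf D)+A\|\mathbf D\|$ for all $\mathbf D$.

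In Section 3, we show that every tree of $\Theta_n^k$ has a random leaf bijection onto one explicit topology under which each pair is unlikely to be stretched much. The same argument shows that the lower bound of [11] disappears when dilation is measured in expectation. Section 4 solves Problem 2 up to constants, and Section 5 shows that perfect trees are not universal. Section 6 solves Problem 1 for all superlinear $f$ and all convex $f$. Table 2 collects the results. They are asymptotic, and we have not optimized the constants, which are large.

**TABLE 2** Results of this article, stated for fixed $k$ and positive nondecreasing $f$.

| Setting | Result | Reference |
|---|---|---|
| $f(x)=x$, best topology | $1+A=\Theta(1+\log\min\{1/\varepsilon,\log n\})$ | Theorem 4 |
| $f(x)=x$, perfect tree | Price $\Theta(\log\log n)$ | Theorem 5 |
| $f(2x)=O(f(x))$ | One family is universal for all such $f$ | Theorem 6 |
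| Any other $f$ with $f(x)/x\to\infty$ | No universal family | Theorem 7 |
| $f(x)=\beta^x$, fixed $\beta>1$ | Best price $(\log n)^{\Theta(1)}$ | Theorem 8 |

Several ingredients are borrowed. Our topology is modeled on the higher-order Fibonacci codes of Apostolico and Fraenkel [10]. Splitting a tree while balancing its boundary, and absorbing that boundary at the next level, goes back to [11,12] and to the tree-partitions of Ding and Oporowski [13]. We also use rounding in the style of Beck and Fiala [14] and random shifts as in [15]. Theorem 4 is a pairwise analogue of Rissanen's redundancy bound for monotone sources [16].

## 2 | NOTATION AND DEFINITIONS

Set $q=k-1$. Logarithms are in base $q$ unless indicated, and implicit constants are absolute unless stated otherwise. We only consider $n$ for which $\Theta_n^k\neq\emptyset$, that is, $n\ge k$ and $n\equiv2\pmod{q-1}$.

The leaf-set of a tree $T$ is $\Gamma(T)$. *Expanding* a leaf means giving it $q$ children, which adds $q-1$ leaves. In a rooted tree, a node counts as its own ancestor and descendant, and is *terminal* if it has no child. The *perfect tree* of height $t$ is the rooted tree with $q$ children per nonterminal node and $q^t$ leaves, all at depth $t$. We use Kraft's inequality: if every node has at most $q$ children, then $\sum q^{-\mathrm{depth}}\le1$, the sum being over the terminal nodes.

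For $T\in\Theta_n^k$ and $X\subseteq V(T)$, let $m(X)=|X\cap\Gamma(T)|$. Let $\delta(X)$ be the set of edges leaving $X$, and let $\partial X$ be the set of their endpoints in $X$. Each vertex of $\partial X$ has at most $q$ neighbors in $X$, so

$$|\partial X|\le|\delta(X)|,\qquad|\delta(X\setminus\partial X)|\le q|\delta(X)|.\tag{1}$$

Throughout, $s$ is an integer such that $L:=q^s\ge16q^2$, and $\lambda:=q(1-2/L)$. In particular, $L\ge64$ and $3\le s\le L/8$.

A *frame* on a set of $n>L^8$ *slots* consists of a rooted tree $F$ and a partition of the slots into possibly empty *buckets* $P_v$, $v\in V(F)$. All terminal nodes of $F$ have the same depth $h$, and the *height* of a node is $h$ minus its depth. We require the following.

- **(F1)** There are numbers $1=N_0,\dots,N_h$ with $\lambda N_t\le N_{t+1}\le qN_t$ such that each node of height $t$ has between $N_t/2$ and $N_t$ terminal descendants.
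- **(F2)** For some $g\in[L^5,L^6]$, each terminal bucket has between $g$ and $3g$ slots. The other buckets have at most $L^5$ slots. The nonterminal nodes with nonempty buckets can be matched to distinct terminal descendants.
- **(F3)** Each node $v$ of height at least $s$ has a nonterminal descendant $v^+$ at distance less than $s$ with $|P_{v^+}|\ge L^4$.

The distance $\mathrm{dist}_F$ between two slots is the distance between the nodes owning them.

We now define our topology $U(n,s)\in\Theta_n^k$. If $n\le L^8$, start from the star with $k$ leaves and repeatedly expand a leaf closest to the center. The resulting tree has diameter at most $16s$.

Suppose $n>L^8$. Call a word over $\{0,\dots,q-1\}$ *free* if it does not contain $s$ consecutive zeros. Let $N_t$ count the free words of length $t$, and let $h$ be the largest integer with $2L^5N_h\le n$. Let $F$ be the prefix tree of the free words of length at most $h$. Complete it as follows.

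1. If a nonterminal word $v$ ends in $s-1$ zeros, its child $v0$ is missing. Put in its place the root of a perfect tree with $L^4$ leaves. These leaves form $P_v$.
2. Attach one leaf to the root. It forms the bucket of the root.
3. While there are fewer than $n$ leaves, choose a terminal word with the fewest leaves below it, and expand a shallowest one of those leaves. The leaves below a terminal word form its bucket.

**Proposition 1.** *For $n>L^8$, this construction gives a frame on the leaves of $U=U(n,s)$. Every leaf is within distance $6s$ of the node owning it, so $\tau^U\le\mathrm{dist}_F+12s$.*

*Proof.* Clearly $N_{t+1}\le qN_t$, with equality for $t<s-1$. For $t\ge s-1$, at most $N_{t-s+1}$ free words of length $t$ end in $s-1$ zeros. Since $\lambda^{s-1}\ge(L/q)(1-2s/L)\ge L/(2q)$, induction gives

$$N_{t+1}\ge(q-\lambda^{1-s})N_t\ge\lambda N_t.$$

A free word has at most $N_t$, and at least $(q-1)N_{t-1}\ge N_t/2$, free extensions by $t\geq 1$ letters. This proves (F1). Appending zeros proves (F3).

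The map $v\mapsto v11\cdots1$ is injective on words that are empty or end in $0$, and gives the matching in (F2). Hence Steps 1 and 2 produce at most $(L^4+1)N_h\le n$ leaves. All internal degrees equal $k$, so Step 3 reaches exactly $n$ leaves.

The sizes of the terminal buckets differ by less than $q$, and their average lies between $2L^5-L^4$ and $2qL^5$. They therefore lie in $[L^5,L^6]$, and (F2) holds with $g$ the smallest size. The tree below a terminal word has height at most $\log L^6=6s$, and the leaves from Step 1 are at distance $4s+1$ from their node. □

## 3 | ON THE EXISTENCE OF A UNIVERSAL TOPOLOGY

This section is devoted to the following result.

**Theorem 1.** *There is an absolute constant $c$ such that, for all $n$, $k$, and $\varepsilon\in(0,1]$, some $U\in\Theta_n^k$ has the following property. For every $T\in\Theta_n^k$ there is a random bijection $\pi:\Gamma(T)\to\Gamma(U)$ such that, for all leaves $i\neq j$ and integers $w\ge0$,*

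$$\Pr\Big[\tau^U_{\pi(i)\pi(j)}>(1+\varepsilon)\tau^T_{ij}+c\big(1+\log(1/\varepsilon)+w\big)\Big]\le q^{-w}.$$

*The bijection is drawn uniformly from a list of at most $n$ bijections. Both $U$ and the list are computable in polynomial time.*

We first fold $T$ into a nearly balanced tree of small bags. Its imbalances accumulate over the levels, so it cannot be matched node by node with $U$. We therefore lay both trees out on a circle, rotate one at random, and repair the placement by disjoint swaps. We begin with a splitting tool.

**Proposition 2.** *Let $Y\subseteq V(T)$, let $p\ge2$ be an integer, and let $\alpha_0,\dots,\alpha_{q-1}\ge0$ be rationals with sum $1$. There are a set $Z\subseteq Y$ of internal vertices and a partition of $Y\setminus Z$ into possibly empty sets $Y_0,\dots,Y_{q-1}$, with no edge between different sets, such that*

$$|\delta(Y_a)|\le\Big(\alpha_a+\frac{2q}p\Big)|\delta(Y)|+7q^2\lceil\log_2p\rceil,\qquad|m(Y_a)-\alpha_am(Y)|\le2q\Big(1+\frac{m(Y)}p\Big).$$

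*If $p\ge m(Y)$ and all $\alpha_am(Y)$ are integers, we can require $m(Y_a)=\alpha_am(Y)$. The sets are computable in polynomial time.*

*Proof.* Besides $m$, consider the vertex weight $b$ that counts incident edges of $\delta(Y)$. Starting with $Z=\emptyset$, we maintain a fractional assignment $x_{C,a}\ge0$ of the components $C$ of $T[Y\setminus Z]$ satisfying

$$\sum_ax_{C,a}=1,\qquad\sum_Cx_{C,a}m(C)=\alpha_am(Y),\qquad\sum_Cx_{C,a}b(C)\le\alpha_a|\delta(Y)|.$$

Initially $x_{C,a}=\alpha_a$ is feasible. Move to an extreme point. There, the number of positive coordinates exceeds the number of components by at most $2q$. Thus at most $2q$ components are *split* among several indices. Freeze the others permanently.

In one round, we move at most two internal vertices of each split component $C$ to $Z$, so that in every remaining piece each weight is at most $1$ or at most half of its value on $C$. For this, take a weighted centroid for each of the two weights. If a centroid is a leaf of $T$, take its neighbor instead, or nothing if $C$ is that single leaf. The pieces inherit the assignment of $C$, which remains feasible. Move the unfrozen variables to an extreme point and freeze again.

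After $\lceil\log_2p\rceil$ rounds, $|Z|\le4q\lceil\log_2p\rceil$. Each of the at most $2q$ split components has $m(C)\le\max\{1,m(Y)/p\}$ and $b(C)\le\max\{1,|\delta(Y)|/p\}$. Assign these components arbitrarily. An edge leaving $Y_a$ belongs to $\delta(Y)$ or ends in $Z$, and $2q+4qk\le7q^2$. Both bounds follow.

In the exact case, each split component has $m(C)\le1$. The amounts that the frozen components leave unfilled are nonnegative integers, so the split components can fill them exactly. □

**Proposition 3.** *Let $T\in\Theta_n^k$ with $n>L^8$. There are a rooted tree $H$ and a partition of $\Gamma(T)$ into possibly empty bags $\Gamma_x$, $x\in V(H)$, with the following properties, where $m_x$ is the total size of the bags of the descendants of $x$.*

*(i) A nonterminal node $x$ has $m_x>L^8$ and $|\Gamma_x|\le L^3$. It has $q$ children $y$, each with $|m_y-m_x/q|\le m_x/(qL)$.*

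*(ii) A terminal node has $L^7\le m_x\le L^8$.*

*(iii) If $i\in\Gamma_x$ and $j\in\Gamma_y$, then $(1-1/L)\,\mathrm{dist}_H(x,y)\le\tau^T_{ij}+2$.*

*Proof.* Each node $x$ receives a set $X_x\subseteq V(T)$ and keeps a subset $S_x$ of it. We put $\Gamma_x=S_x\cap\Gamma(T)$, so that $m_x=m(X_x)$. The root receives $V(T)$. If $m_x\le L^8$, then $x$ is terminal and $S_x=X_x$.

Otherwise, if the depth of $x$ is a multiple of $L$, we say that $x$ *rests* and set $Y=X_x$. If not, we set $Y=X_x\setminus\partial X_x$. Apply Proposition 2 with $\alpha_a=1/q$ and $p=L^2$. Pass the sets $Y_a$ to the children and keep the rest of $X_x$.

We claim that $|\delta(X_x)|\le L^3$ for all $x$. If this holds at $x$, then $|\delta(Y)|\le qL^3$. As $\lceil\log_2L^2\rceil\le L/4$ and $q^2\le L/16$, each child $y$ has

$$|\delta(X_y)|\le|\delta(Y)|/q+L^2/4.$$

A child of a resting node thus has at most $L^3/2+L^2/4$ leaving edges. By (1), each of the next $L-1$ generations adds at most $L^2/4$. The claim follows by induction.

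Since $Z$ contains no leaf, $|\Gamma_x|\le|\partial X_x|\le L^3$ for nonterminal $x$. Consequently

$$|m_y-m_x/q|\le L^3/q+2q+2qm_x/L^2\le m_x/(qL).$$

This proves (i), and (ii) follows.

For (iii), give an edge of $H$ length $0$ if the depth of its lower endpoint is a multiple of $L$, and length $1$ otherwise. The ends of an edge $uv$ of $T$ are kept by comparable nodes. Suppose that $u\in S_x$ and $v\in X_y$ for a child $y$ of $x$. Then $y$ keeps $v$, unless $y$ rests, in which case $y$ or one of its children keeps $v$. Either way, the two nodes are at distance at most $1$ for the new lengths.

Hence the nodes keeping $i$ and $j$ are at distance at most $\tau^T_{ij}$ for these lengths. A path of $H$ with $\ell$ edges has at most $\ell/L+2$ edges of length $0$, which gives (iii). □

**Proposition 4.** *For every frame on $n$ slots and every $T\in\Theta_n^k$, there is a list of $n$ bijections from $\Gamma(T)$ to the slots whose uniformly random member $\pi$ satisfies, for all leaves $i\ne j$ and integers $w\ge0$,*

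$$\Pr\big[\mathrm{dist}_F(\pi(i),\pi(j))>(1+8/L)\tau^T_{ij}+92s+16w\big]\le q^{-w}.$$

*Proof.* *Ordering the slots.* The *cell* of a terminal node of $F$ is its bucket together with the bucket matched to it in (F2), if any. Identify the slots with the circle $\mathbb Z_n$ by listing the cells in depth-first order, keeping each bucket consecutive.

The *region* $R_v$ of a node $v$ of height $t$ is the union of the cells below $v$. It is an arc containing $P_v$, and $gN_t/2\le|R_v|\le4gN_t$. The regions of height $t$ partition the circle, so there are at most $2n/(gN_t)$ of them.

Let $\nu(\sigma)$ be the height of the node owning slot $\sigma$. Nonterminal buckets have at most $g$ slots. For a uniformly random slot $\sigma$ and an integer $u\ge1$, we get

$$\Pr[\nu(\sigma)\ge u]\le\sum_{t\ge u}2/N_t\le6\lambda^{-u}.\tag{2}$$

*Ordering the leaves of $T$.* Take $H$ from Proposition 3. At each nonterminal node $x$, list the leaves below its first child, then $\Gamma_x$, then the leaves below its other children. Read this list cyclically. The leaves below $x$ form an arc $I_x$ of size $m_x$, and every nonterminal bag has a terminal bag on each side.

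Let $t_x$ be the largest $t\le h$ with $4gN_t\le m_x$. It exists because $m_x\ge L^7$. As $n\le4gN_h$,

$$4gN_{t_x}\le m_x<4gqN_{t_x}.\tag{3}$$

If $x$ is nonterminal, then $N_{t_x}>L$ and hence $t_x>s$. In that case we call the leaves $i\in\Gamma_x$ *high* and give them *level* $t(i)=t_x$. All other leaves are *low* and have level $0$. We shall use the following fact.

(∗) For $t\ge1$, an arc of size at most $4gN_t$ contains at most $4L^3$ leaves of level $t$.

Indeed, $m_x$ drops by a factor of at least $q$ over two generations. By (3), the nodes with $t_x=t$ and with depth of a given parity therefore have disjoint arcs $I_x$, each of size at least $4gN_t$. The given arc meets at most two of these arcs for each parity, which proves (∗).

*The bijection.* Choose $r\in\mathbb Z_n$ uniformly. Provisionally put leaf $i$ in the slot $\sigma_i$ equal to its position plus $r$. Its *anchor* $a_i$ is the node of height $t(i)$ whose region contains $\sigma_i$. Each high leaf $i$ requests a slot in the bucket of $a_i^+$.

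A node equals $v^+$ for at most $s$ nodes $v$, so by (∗) its bucket receives at most $4sL^3$ requests. A requested bucket has between $L^4$ and $L^5$ slots. It is shorter than every terminal bag, so it meets at most one nonterminal bag. It thus holds at least $L^4-L^3\ge4sL^3$ low leaves.

Swap each high leaf with a distinct low leaf in the bucket it requested. These swaps are disjoint, and their outcome is $\pi$.

*Distance to the anchor.* Let $e_i$ be the distance from $a_i$ to the node owning $\pi(i)$. A high leaf has $e_i<s$. A low leaf $j$ that is not swapped has $e_j=\nu(\sigma_j)$. If $j$ is swapped with $i$, then $\sigma_i,\sigma_j\in R_{a_i}$ and $t(i)<\nu(\sigma_j)+s$. Walking from $a_j$ up to $a_i$, down to the cell of $\sigma_i$, and up to the owner of $\sigma_i$ gives $e_j\le2t(i)+\nu(\sigma_i)$.

Fix a low leaf $j$ and an integer $u\ge1$. Let $J$ consist of $j$ and all high leaves $i$ with $t(i)<u+s$ whose circular distance from $j$ is less than $4gN_{t(i)}$. This set does not depend on $r$. High levels exceed $s$, so (∗) gives $|J|\le8L^3u$. If $\nu(\sigma_i)<u$ for all $i\in J$, then $e_j<3u+2s$. By (2), every leaf $j$, high or low, therefore satisfies

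$$\Pr[e_j\ge3u+2s]\le48L^3u\lambda^{-u}.\tag{4}$$

*Distance between anchors.* Let $i\in\Gamma_x$ and $j\in\Gamma_y$. Let $z$ be the lowest common ancestor of $x$ and $y$, and put $\theta=t_z\ge\max\{t(i),t(j)\}$. Both leaves lie in $I_z$. If $\theta+u\le h$, the probability that $\sigma_i$ and $\sigma_j$ lie in different regions of height $\theta+u$ is at most

$$\frac{m_z}n\cdot\frac{2n}{gN_{\theta+u}}\le8q\lambda^{-u}.$$

Outside this event, and always if $\theta+u>h$,

$$\mathrm{dist}_F(a_i,a_j)\le2\theta-t(i)-t(j)+2u.\tag{5}$$

Whether $i$ is high or low, $m_x\le4gL^3N_{t(i)}$. Hence

$$\lambda^{\theta-t(i)}\le\frac{N_\theta}{N_{t(i)}}\le L^3\frac{m_z}{m_x}\le L^3\Big(\frac q{1-1/L}\Big)^{\mathrm{dist}_H(x,z)}.$$

Take logarithms, using $-\log(1-\xi)\le2\xi$ on $[0,1/2]$, and add the same bound for $j$. With Proposition 3(iii) and $L\ge64$, this yields

$$2\theta-t(i)-t(j)\le\frac{6s+(1+2/L)\,\mathrm{dist}_H(x,y)}{1-4/L}\le(1+8/L)\tau^T_{ij}+8s.\tag{6}$$

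By (4)–(6), we have $\mathrm{dist}_F(\pi(i),\pi(j))\le(1+8/L)\tau^T_{ij}+12s+8u$, except with probability at most $97L^3u\lambda^{-u}$. Since $\lambda\ge q^{15/16}$ and $uq^{-7u/16}\le2$, this probability is at most $L^5q^{-u/2}$. Take $u=10s+2w$. □

To prove Theorem 1, choose the least $s$ with $L\ge16q^2/\varepsilon$, so that $s\le7+\log(1/\varepsilon)$, and take $U=U(n,s)$. If $n\le L^8$, any bijection works. Otherwise, combine Propositions 1 and 4. All the constructions take polynomial time. □

**Generalization.**
Proposition 4 also covers the model of [7,8], in which items occupy all vertices of a tree of maximum degree $3$. Let $Q_n$ be the $n$-vertex complete binary tree, whose last level is filled from the left.

**Theorem 2.** *Every $n$-vertex tree $G$ of maximum degree at most $3$ has a random bijection $\pi$ onto $V(Q_n)$ with $\mathbb E\,\mathrm{dist}_{Q_n}(\pi(i),\pi(j))=O(\mathrm{dist}_G(i,j))$ for all $i,j$.*

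*Proof.* Take $q=2$ and $s=6$. We may assume $n>L^8$. Attach a leaf to every vertex of $G$, split each vertex of degree $4$ into two adjacent vertices of degree $3$, and suppress the vertices of degree $2$. This gives $T\in\Theta_n^3$ with $\tau^T\le5\,\mathrm{dist}_G$.

Let $h$ be the height of $Q_n$ minus $5s+1$, and let $F$ consist of levels $0,\dots,h$. Put a vertex of depth $\ell$ in the bucket of its ancestor of depth $\min\{h,\max\{0,\ell-4s\}\}$. This is a frame with $N_t=2^t$, $g=2L^5-L^4$, $v^+=v$, and matching $v\mapsto v01\cdots1$. Each vertex is within distance $5s+1$ of its owner, so Proposition 4 applies. □

## 4 | ON THE ADDITIVE COST OF A FIXED TOPOLOGY

With a larger $s$, both the randomness and the factor $1+\varepsilon$ can be removed.

**Theorem 3.** *For all $n$ and $k$, there is $U\in\Theta_n^k$ such that every $T\in\Theta_n^k$ has a bijection $\pi:\Gamma(T)\to\Gamma(U)$ with $\tau^U_{\pi(i)\pi(j)}\le\tau^T_{ij}+O(1+\log\log n)$ for all $i,j$.*

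*Proof.* Let $\ell=\lceil\log_22n\rceil$ and choose the least $s$ with $L\ge16q^2\ell$. Then $s=O(1+\log\log n)$. Take $U=U(n,s)$. We may assume $n>L^8$. Since $\lambda^h\le n$, we have $h\le2\ell\le L/32$.

Let $F'$ be $F$ together with the roots $v0$ added in Step 1. For $v\in V(F')$, let $n_v$ count the leaves of $U$ below $v$, ignoring the leaf added in Step 2. If $v\in V(F)$ has height $t$, then $gN_t/2\le n_v\le4gN_t$.

We give each node $v$ of $F'$ a set $X_v\subseteq V(T)$ and a disjoint set $C_v$ of *carried* leaves, with $m(X_v)+|C_v|=n_v$. Map one leaf of $T$ to the leaf of Step 2, and regard it as kept by the root. The root receives all other vertices and carries nothing.

At a nonterminal node $v$, put $Y=X_v\setminus\partial X_v$. Set $C_{v0}=C_v\cup(\partial X_v\cap\Gamma(T))$ and $C_{va}=\emptyset$ for $a\ne0$. Apply the exact case of Proposition 2 to $Y$, with $p=2n$, to obtain sets $X_{va}$ with $m(X_{va})=n_{va}-|C_{va}|$. The node $v$ keeps the rest of $X_v$. A terminal node $v$ of $F'$ keeps all of $X_v$, and the leaves in $X_v\cup C_v$ are mapped bijectively to the leaves below $v$.

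We show by induction that $|\delta(X_v)|\le L^2$ on $F$, which also shows that the construction is well defined. Assume the bound for $v$ and its ancestors. The set $C_{v0}$ collects leaves from at most $s$ nodes, so $|C_{v0}|\le L^3<n_{v0}$, and the prescribed sizes are positive. Also, $m(Y)\ge n_v-L^3\ge n_v/(1+1/L)$. Since $T$ has fewer than $2n$ edges, Proposition 2 and (1) give

$$|\delta(X_{va})|\le q\Big(1+\frac1L\Big)\frac{n_{va}}{n_v}|\delta(X_v)|+\frac L2.$$

Over $t$ generations of $F$, the ratios $n_{va}/n_v$ multiply to at most $8\lambda^{-t}$. Moreover, $q(1+1/L)/\lambda\le1+4/L$, and the root has one leaving edge. Unrolling the recurrence bounds $|\delta(X_{va})|$, for $va\in V(F)$, by $4L(h+1)(1+4/L)^h\le L^2$.

Adjacent vertices of $T$ are kept by equal or adjacent nodes of $F'$. A leaf is carried for at most $s$ steps and is then placed within distance $6s$. Hence $\tau^U_{\pi(i)\pi(j)}\le\tau^T_{ij}+14s$. □

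Together, Theorems 1 and 3 are optimal over the whole range of $\varepsilon$.

**Theorem 4.** *For all $n$, $k$, and $\varepsilon\in[0,1]$, with $1/0=\infty$,*

$$1+A(n,k,\varepsilon)=\Theta\big(1+\log\min\{1/\varepsilon,\log n\}\big).$$

For the lower bound, let $t$ be an integer with $4\le t\le\log n-5$. Let $\mathbf D_t$ be the adjacency matrix of $\ell_t=\lfloor(n-k)/(q^t+q-1)\rfloor$ disjoint stars, each with a *center* and $q^t$ *members*. The number of members is at least $\frac{16}{17}(n-k)-q^t\ge4n/5$.

Take a tree with internal degree $k$ and $n-\ell_t(q^t+q-2)\ge\ell_t+k$ leaves. Expand $\ell_t$ of its leaves, and replace one child of each by a perfect tree of height $t$. This shows that

$$\text{some labeled tree of }\Theta_n^k\text{ has every member at distance }t+2\text{ from its center.}\tag{7}$$

**Proposition 5.** *Let $U\in\Theta_n^k$, let $A\ge0$, and let $b$ be an integer with $4\le b\le\log n-5$. If $\mathrm{OPT}(U,\mathbf D_t)\le(t+4+A)\|\mathbf D_t\|$ for all $4\le t\le b$, then $\log b\le150(A+8)$.*

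*Proof.* Root $U$ at an internal vertex and fix an optimal labeling for each $t$. For a uniformly random member of $\mathbf D_t$, the path from its center goes up $u\ge1$ edges and then down $w$ edges. For a fixed center and a fixed $u$, Kraft's inequality gives $\sum q^{-w}\le1$. Therefore $\xi=w+u/2-t$ satisfies

$$\mathbb E\,q^{-\xi}\le\sum_{u\ge1}q^{-u/2}<3.$$

Write $\xi^+$ and $\xi^-$ for the positive and negative parts of $\xi$. As $\xi^-\le q^{-\xi}$, we have $\mathbb E\xi^-\le3$. The hypothesis says that $\mathbb E[\xi+u/2]\le A+4$. Thus

$$\mathbb E\big[u+|w-t|\big]\le3\,\mathbb E[\xi^++u/2]+\mathbb E\xi^-\le3(A+8).$$

Put $K=\lceil48(A+8)\rceil$. Call a leaf of $U$ *$t$-good* if it holds a member of $\mathbf D_t$ with $u+|w-t|\le K$. By Markov's inequality, at least $3n/4$ leaves are $t$-good.

Hence at least $n/2$ leaves are both $t$-good and $b$-good. The paths from such a leaf to its two centers turn at two of its ancestors. By the triangle inequality, the distance between these centers differs from $b-t$ by at most $2K$. A center of $\mathbf D_t$ has only $q^t$ members, so we obtain at least $n/(2q^t)$ distinct ordered pairs $(i,j)$ at such a distance, where $i$ holds a center of $\mathbf D_b$.

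These pairs contribute at least $nq^{-b-2K}/2$ to the sum of $q^{-\tau^U_{ij}}$ over all centers $i$ of $\mathbf D_b$ and all leaves $j\ne i$. By Kraft's inequality, each $i$ contributes at most $1/q$, so the whole sum is at most $nq^{-b}/2$. The values $t=b-5K,b-10K,\dots$ give disjoint ranges of positive distances. Therefore $\lfloor(b-4)/(5K)\rfloor\le q^{2K}$, which implies $b\le q^{3K}$. □

We now prove Theorem 4. For the upper bound, apply Theorem 1 or Theorem 3 to a tree that is optimal for $\mathbf D$, and take expectations. For the lower bound, put $b=\lfloor\min\{1/\varepsilon,\log n-5\}\rfloor$. There is nothing to prove if $b<4$. Otherwise, $(1+\varepsilon)(t+2)\le t+4$ for all $t\le b$, so (7) allows us to apply Proposition 5 with $A=A(n,k,\varepsilon)$. □

## 5 | ON THE PRICE OF THE PERFECT TREE

The most obvious candidate for a universal topology fails. Let $B_h\in\Theta^k_{q^h+1}$ be the perfect tree of height $h\ge2$ with one more leaf attached to its root.

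**Theorem 5.** *For the linear objective, $\rho(B_h)=\Theta(\ln h)$.*

The lower bound uses the following matrix $\mathbf E_\ell$, which will reappear in Section 6. Identify some of the items with all the vertices of a perfect tree of height $\ell$. A vertex of depth $t\geq 1$ has weight $q^{-t}$ with its parent, and all other weights are zero. If $v_0,\dots,v_\ell$ is a uniformly random root-to-leaf path, a labeling $\pi$ of $U$ costs

$$2\,\mathbb E\sum_{t=1}^{\ell}f\big(\tau^U_{\pi(v_{t-1})\pi(v_t)}\big).\tag{8}$$

**Proposition 6.** *If $n\ge2q^\ell$, then $\mathrm{OPT}_f(\mathbf E_\ell)\le2\ell f(4)$.*

*Proof.* Attach a leaf above the root of the perfect tree. Subdivide the edge above each nonterminal vertex $v$ of the perfect tree, attach $q-1$ leaves to the new vertex, and place $v$ on one of them. Terminal vertices stay where they are. The resulting tree has $2q^\ell$ leaves, and pairs of positive weight are at distance at most $4$. Expand unused leaves until there are $n$ leaves. □

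We now prove Theorem 5. For $1\le t\le h$, partition the leaves of $B_h$ into *$t$-classes*: the leaf-sets of the perfect subtrees of height $t$, and the extra leaf alone. If two distinct leaves lie in different $t$-classes for exactly $\mu$ values of $t$, their distance is between $\mu$ and $2\mu+2$.

For the lower bound, take any labeling for $\mathbf E_\ell$ with $\ell=h-1$. Given $v_a$, the vertex $v_{a+t+1}$ is uniform over $q^{t+1}$ items. It therefore shares a $t$-class with $v_a$ with probability at most $1/2$. For $t<\ell$, the random path thus changes $t$-class at least $\frac12\lfloor\ell/(t+1)\rfloor\ge\ell/(4t+4)$ times in expectation. By (8) and Proposition 6,

$$\rho(B_h)\ge\max\Big\{1,\ \frac1{16}\sum_{t=2}^{h-1}\frac1t\Big\}=\Omega(\ln h).$$

For the upper bound, root any $T\in\Theta^k_{q^h+1}$ at a leaf. Let $M=\lceil\log_2(h+1)\rceil$ and choose $\omega$ uniformly modulo $2^M$. For $0\le a<M$, delete the edges whose lower endpoint has depth congruent to $\omega$ modulo $2^a$, and let $\mathcal P_a$ be the resulting partition of $\Gamma(T)$. Let $\mathcal P_M=\{\Gamma(T)\}$.

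These partitions are nested, and the parts of $\mathcal P_a$ have at most $q^{2^a}$ leaves. Moreover, $\mathcal P_a$ separates $i$ from $j$ with probability at most $\tau^T_{ij}/2^a$. List the leaves so that every part is consecutive, and let $\Delta_{ij}$ be the distance between $i$ and $j$ in the list. Then

$$\mathbb E\log\Delta_{ij}\le1+\sum_{a<M}2^{a+1}\,\tau^T_{ij}/2^a=1+2M\tau^T_{ij}.$$

Place the list on the leaves of $B_h$, taken in depth-first order, after a uniform cyclic shift. Given the list, $i$ and $j$ fall in different $t$-classes with probability at most $\min\{1,2\Delta_{ij}q^{-t}\}$. Summing over $t$, their expected distance is $O(1+\mathbb E\log\Delta_{ij})=O(M\tau^T_{ij})$. Taking $T$ optimal for $\mathbf D$ completes the proof. □

## 6 | CONSEQUENCES FOR FIXED-TREE AND NONLINEAR VARIANTS

**On objectives of polynomial growth.**
Call $f$ *doubling* if $f(2x)\le\gamma f(x)$ for some constant $\gamma$ and all $x$. Examples include $f(x)=x^\alpha$ for every $\alpha>0$.

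**Theorem 6.** *Let $U$ be the topology of Theorem 1 for $\varepsilon=1$. For every positive nondecreasing doubling $f$, the price $\rho_f(U)$ is bounded by a constant depending only on $\gamma$.*

*Proof.* By Theorem 1, the ratio $\tau^U_{\pi(i)\pi(j)}/\tau^T_{ij}$ exceeds $2+c(1+w)$ with probability at most $2^{-w}$. Each of its moments is thus bounded independently of $n$, $k$, and $T$. Since $f(y)\le\gamma\max\{1,y/x\}^{\log_2\gamma}f(x)$, we obtain $\mathbb Ef(\tau^U_{\pi(i)\pi(j)})\le C_\gamma f(\tau^T_{ij})$ for a constant $C_\gamma$. Take $T$ optimal for $\mathbf D$ and sum over all pairs. □

The best bijection in the list can be found in polynomial time. Hence the Min-$(k,\tau)$-NDP and its fixed-tree version on this single family are equally approximable, up to a constant factor.

**On objectives that are not doubling.**
For superlinear objectives, the doubling condition is also necessary.

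**Theorem 7.** *Let $f$ be positive, nondecreasing, and not doubling, with $f(x)/x\to\infty$. Then $\sup_n\rho_f(n,k)=\infty$ for every $k\ge3$.*

*Proof.* Suppose that $\rho_f(n,k)\le\rho$ for all $n$. We show that serving one large star forces long paths to stay away from the leaves, which is expensive for $\mathbf E_\ell$.

Fix an integer $R\ge2$, and then $\varepsilon\in(0,1)$ such that

$$q^\varepsilon(1-q^{-R})^{1/(4(R+1)^2)}<1.\tag{9}$$

There are arbitrarily large $x$ with $f(\lfloor(1+\varepsilon)x\rfloor)>20q\rho f(x)$. Otherwise, iterating the reverse inequality a bounded number of times would make $f$ doubling. For such an $x$, put $t=x-1$ and $n=q^t+1$, and take $U\in\Theta_n^k$ of price at most $\rho$. Below, $x\to\infty$ with $q$, $R$, and $\varepsilon$ fixed.

In $B_t$, one leaf is at distance $x$ from all the others. Applying the price bound to a single star shows that $U$ has a leaf $r$ for which the average of $f(\tau^U_{rj})$ over $j\ne r$ is at most $\rho f(x)$. So at most $q^{t-1}/20$ leaves are farther than $(1+\varepsilon)x$ from $r$. Root $U$ at $r$, and call the remaining leaves $j\ne r$ *shallow*.

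Call a vertex *remote* if no leaf is within distance $R$ of it. Call a vertex other than $r$ *thin* if it has a descendant leaf within distance $R$. A nonremote vertex lies at most $R$ steps below $r$ or below a thin vertex. Put $y=\lfloor t/(4(R+1)^2)\rfloor-1$. A path from $r$ with more than $t/4$ nonremote vertices then has more than $y(R+1)$ thin vertices.

Descend from $r$ by choosing children uniformly at random. From a thin vertex, the descent ends within $R$ steps with probability at least $q^{-R}$. It therefore meets more than $y(R+1)$ thin vertices with probability at most $(1-q^{-R})^y$. Each shallow leaf is reached with probability at least $q^{-(1+\varepsilon)x}$. By (9), only $o(q^t)$ shallow leaves have more than $t/4$ nonremote vertices on their path from $r$.

Now take any labeling $\pi$ of $U$ for $\mathbf E_{t-1}$, and let $r'=\pi(v_0)$. The path from $r$ to a shallow leaf $j$ departs from the path from $r$ to $r'$ at one of the first $2x$ vertices of the latter. By Kraft's inequality, at most $2xq^{t/2}=o(q^t)$ shallow leaves lie within distance $t/2$ of their departure vertex.

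The leaf $\pi(v_{t-1})$ is uniform over $q^{t-1}$ leaves. For large $x$, with probability at least $1/2$, it is shallow and belongs to neither of the two exceptional sets above. In that case, its path to $r'$ contains at least $t/4$ remote vertices.

This path is covered by the paths between consecutive leaves $\pi(v_{a-1})$ and $\pi(v_a)$. Each of these that contains a remote vertex has length at least $R$, and has more edges than remote vertices. The paths of length at least $R$ thus have total length at least $t/4$.

Put $\kappa_R=\inf_{z\ge R}f(z)/z$. By (8), the labeling costs at least $t\kappa_R/4$. Proposition 6 gives $\rho\ge\kappa_R/(8f(4))$. Since $\kappa_R\to\infty$ as $R\to\infty$, this is a contradiction. □

A positive nondecreasing convex function is constant, of linear order, or superlinear. Theorems 6 and 7 therefore show that such a function admits a universal family exactly when it is doubling.

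**On exponential objectives.**
Increasing exponential objectives admit no universal family, but their best price is only polylogarithmic.

**Theorem 8.** *Fix $k\ge3$ and $\beta>1$, and let $f(x)=\beta^x$. Then $\rho_f(n,k)=(\log n)^{\Theta(1)}$ as $n\to\infty$, with constants depending on $k$ and $\beta$.*

*Proof.* Theorem 3 gives a topology of price at most $\beta^{O(1+\log\log n)}$. Conversely, let $U$ have price $\rho$. By (7), $\mathrm{OPT}_f(U,\mathbf D_t)\le\rho\beta^{t+2}\|\mathbf D_t\|$. Jensen's inequality then gives $\mathrm{OPT}(U,\mathbf D_t)\le(t+2+\log_\beta\rho)\|\mathbf D_t\|$. Proposition 5 with $b=\lfloor\log n\rfloor-5$ yields $\log_\beta\rho\ge(\log b)/150-8$. □
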